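\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{alg}{Algorithm}[section]

\newcommand{\Em}{\mathbb E}
\newcommand{\Eo}{\mathbb E_{\otimes}}
\newcommand{\Pm}{\mathbb P}
\newcommand{\Nor}{\mathsf N}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\RV}{\mathrm{RV}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\bl}{\mathbf l}
\newcommand{\bq}{\mathbf q}
\newcommand{\br}{\mathbf r}
\newcommand{\bs}{\mathbf s}
\newcommand{\bt}{\mathbf t}
\newcommand{\bu}{\mathbf u}
\newcommand{\bw}{\mathbf w}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bV}{\mathbf V}
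\newcommand{\bW}{\mathbf W}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bzero}{\mathbf 0}
\newcommand{\bone}{\mathbf 1}
\newcommand{\bmu}{\boldsymbol\mu}
\newcommand{\blam}{\boldsymbol\lambda}
\newcommand{\bfeta}{\boldsymbol\eta}
\newcommand{\bD}{\boldsymbol\Delta}
\newcommand{\sC}{\mathscr C}
\newcommand{\sE}{\mathscr E}
\newcommand{\sI}{\mathscr I}
\newcommand{\sJ}{\mathscr J}
\newcommand{\sK}{\mathscr K}
\newcommand{\sQ}{\mathscr Q}
\newcommand{\eop}{\hfill$\Box$}

\title{Minimax Tilting for the Truncated Normal Law: Sharp Uniform Efficiency and a Criterion for Vanishing Relative Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Botev's minimax tilting estimator of a normal rectangle probability is known to be strongly efficient when the dimension and covariance are fixed and the rectangle is an orthant receding along a ray. We prove that its relative error is bounded uniformly over all rectangles, and we find the exact worst-case acceptance probability of the associated sampler in terms of the principal minors of the covariance. After an explicit reordering of the variables, the acceptance probability in dimension $d$ is at least $3^{-d}$ for every rectangle and every covariance matrix. We also give a necessary and sufficient condition for vanishing relative error. In the nondegenerate tail regime at level $\gamma$, with $d_1$ active constraints and bounded conditioning, the relative variance is $O(d_1/\gamma^4)$ even when the dimension grows, and this order is sharp. As an application, an exact draw from a probit posterior with a fixed number of bounded covariates needs only polynomially many proposals.
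\end{abstract}

\section{Introduction}

At the end of the nineteenth century \citet{sheppard} showed that two standard normal variables with correlation $\rho$ are both positive with probability $\frac14+\frac1{2\pi}\arcsin\rho$. Formulas of this kind run out after a few dimensions, and simulation has taken their place.

We are concerned here with the probability
\begin{equation}\label{prob}
\ell=\Pm(\bl\le\bY\le\bu),\qquad \bY\sim\Nor(\bzero,\Sigma),\qquad -\infty\le l_k<u_k\le\infty,
\end{equation}
where $\Sigma$ is a $d\times d$ positive definite matrix, and with exact simulation of $\bY$ given this event. Restrictions $\bl\le A\mathbf Z\le\bu$ on a standard normal vector, with $A$ of full row rank, are the case $\Sigma=AA^\top$. Both tasks arise in probit regression \citep{albert} and in models for censored spatial data \citep{cao}.

The classical approach is the separation of variables of \citet{genz}, usually combined with a heuristic reordering of the coordinates \citep{genzbretz}. Its relative variance can grow exponentially with the dimension \citep{ridgway} and can diverge in the tails. \citet{botev} added an exponential tilt, chosen by a minimax rule, and this is now the standard method. His main theorem concerns the events $\{\bY\ge\gamma\bb\}$ as $\gamma\uparrow\infty$, with $d$, $\Sigma$ and $\bb>\bzero$ fixed and the variables in a particular order. It states that the relative error is bounded by an unspecified constant, and that it vanishes under a nondegeneracy condition. Related work treats the Student law \citep{lecuyer}, other estimators for the normal tail \citep{mackinlay}, and a linear-cost implementation \citep{cao}. As far as we know, the efficiency guarantees for minimax tilting have remained of this asymptotic, fixed-dimensional kind.

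Our aim is to remove these restrictions without changing the estimator. Theorem~\ref{uniform} proves bounded relative error for all rectangles and all orderings at once, with the exact worst-case acceptance probability. Theorem~\ref{criterion} replaces the sufficient condition for vanishing relative error by one that is also necessary. Theorem~\ref{order} gives an ordering under which the bound does not depend on $\Sigma$ either. Theorem~\ref{rate} gives the sharp rate at which the error vanishes and lets the dimension grow.

The main observation is that the saddle-point equations are centering conditions. They turn the acceptance probability into the integral of a Gaussian kernel against a product of \emph{mean-zero} strongly log-concave laws. Such integrals obey the inverse Brascamp--Lieb inequality of \citet{nt25}, which extends the results for even functions of \citet{nt24} and \citet{milman}. Related product inequalities appear in the work of \citet{mulgund} on Gaussian maxima. The inequality is not ours. Our contribution is the link with minimax tilting and the four theorems.

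\section{Background on the Minimax Tilting Estimator}

Let $\Sigma=LL^\top$ be the Cholesky factorization and let $\breve L=\diag(L_{11},\dots,L_{dd})^{-1}L$. Define the strictly lower triangular matrices $B,G$ and the functions $h_k$ by
\[
B=\breve L-I,\qquad G=I-\breve L^{-1},\qquad h_k(t)=\ln\Pm\big(l_k\le L_{kk}(Z+t)\le u_k\big).
\]
Throughout, $Z$ is standard normal with pdf $\phi$ and cdf $\Phi$. Each $h_k$ is concave \citep{prekopa}.

For a tilt $\bmu\in\mathbb R^d$, the proposal draws $X_1,\dots,X_d$ in turn, with $X_k\sim\Nor(\mu_k,1)$ conditioned on $l_k\le(L\bX)_k\le u_k$. On $\sC=\{\bx:\bl\le L\bx\le\bu\}$, the logarithm of the ratio of the standard normal density to the proposal density is
\[
\psi(\bx;\bmu)=\tfrac12\|\bmu\|^2-\bx^\top\bmu+\sum_k h_k\big(\mu_k+(B\bx)_k\big).
\]
Minimax tilting uses the saddle point $(\bx^*,\bmu^*)$ of $\inf_{\bmu}\sup_{\bx\in\sC}\psi(\bx;\bmu)$, whose value we denote by $\psi^*$. The unbiased estimator is $\hat\ell=\exp\psi(\bX;\bmu^*)$.

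\subsection{Measures of Efficiency}

If $\bX$ is accepted with probability $\hat\ell e^{-\psi^*}$, then $L\bX$ is an exact draw from the truncated law. The acceptance probability and the relative variance are
\[
\alpha=\ell e^{-\psi^*},\qquad \RV=\Var(\hat\ell)/\ell^2 .
\]
Since $\hat\ell\le e^{\psi^*}$, we have $1+\RV\le1/\alpha$. We write $\TV=\frac12\Em|\hat\ell/\ell-1|$ for the total variation distance between proposal and target. Along a family of problems, the estimator has \emph{bounded relative error} if $\RV$ is bounded, and \emph{vanishing relative error} (VRE) if $\RV\to0$.

\subsection{The Tail Regime}

By the \emph{tail regime} we mean $\bl=\gamma\bb$ and $\bu=\boldsymbol\infty$, where $\bb\in\mathbb R^d$ and $\gamma>0$ is large. Let $\bar\by$ minimize $\by^\top\Sigma^{-1}\by$ subject to $\by\ge\bb$, and let $\blam=\Sigma^{-1}\bar\by$. The minimizer is characterized by $\blam\ge\bzero$, $\bar\by\ge\bb$ and $\blam^\top(\bar\by-\bb)=0$. The indices split into active, degenerate and inactive ones:
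\[
\sI=\{k:\lambda_k>0\},\qquad \sJ=\{k:\lambda_k=0,\ \bar y_k=b_k\},\qquad \sK=\{k:\bar y_k>b_k\}.
\]
Theorem 4.1 of \citet{botev} fixes $\Sigma$ and $\bb>\bzero$ and lists $\sI$ first. It asserts that, as $\gamma\uparrow\infty$, $\RV\to0$ if $\sJ=\emptyset$ and $\RV=O(1)$ otherwise. His Theorem 4.2 gives VRE without the assumption $\bb>\bzero$ when every index is active.

\section{Centering at the Saddle Point}

Let $\sQ$ consist of the point mass $\delta_0$ and of all mean-zero laws on $\mathbb R$ whose density is $e^{-w^2/2}$ times a log-concave function. For $\bq=(q_1,\dots,q_d)\in\sQ^d$, let $v_k$ be the variance and $K_k$ the cumulant generating function of $q_k$. Put
\[
H_k(s)=\tfrac12s^2-K_k(s),\qquad U(\bw)=\sum_kH_k\big((G\bw)_k\big).
\]
We recall in the appendix that $0\le v_k\le1$ and $H_k\ge0$. We write $\Eo$ for expectation when the $W_k$ are independent with laws $q_k$. Proofs not given in the text are in the appendix.

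\begin{lemma}[Centering]\label{center}
The saddle point exists, is unique, and satisfies $\nabla\psi=\bzero$ with $\bx^*$ in the interior of $\sC$. Let $\bt=\bmu^*+B\bx^*$. Let $q_k$ be the law of $\xi-(\breve L\bx^*)_k$, where $\xi\sim\Nor(t_k,1)$ is conditioned on $l_k\le L_{kk}\xi\le u_k$. Then $q_k\in\sQ$. Under the proposal, $\bW=\breve L(\bX-\bx^*)$ satisfies
\begin{equation}\label{seq}
\Pm(W_k\in\mathrm dw\mid W_1,\dots,W_{k-1})=e^{s_kw-K_k(s_k)}q_k(\mathrm dw),\qquad \bs=G\bW .
\end{equation}
Moreover, $\hat\ell=\exp(\psi^*-U(\bW))$ and
\begin{equation}\label{alpha}
\alpha=\Em\, e^{-U(\bW)}=\Eo\exp\big(\tfrac12\|\bW\|^2-\tfrac12\|\breve L^{-1}\bW\|^2\big).
\end{equation}
\end{lemma}

That the constraint $\bx\in\sC$ does not bind was seen numerically by \citet{botev}; compare \citet[Proposition 4]{cao}. For us the essential points are \eqref{alpha} and the fact that each $q_k$ has mean zero. They allow us to apply the following special case of \citet[Theorem 2.4]{nt25}, in which we have evaluated the Gaussian constant. Here $R_T$ is the principal submatrix indexed by $T\subseteq\{1,\dots,d\}$, and $\det R_\emptyset=1$.

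\begin{proposition}[Inverse Brascamp--Lieb Inequality]\label{ibl}
For every positive definite $R$ and every $\bq\in\sQ^d$,
\[
\Eo\exp\big(\tfrac12\|\bW\|^2-\tfrac12\bW^\top R^{-1}\bW\big)\ge\Big(\frac{\det R}{\max_T\det R_T}\Big)^{1/2}.
\]
\end{proposition}

The doubling argument of Nakamura and Tsuji is short in this case, so we reproduce it in the appendix.

\section{Theoretical Properties of Minimax Tilting}

Our first result involves no limit and no assumption on the rectangle or the ordering.

\begin{theorem}[Uniform Strong Efficiency]\label{uniform}
For a positive definite $\Sigma=LL^\top$, define
\[
\kappa=\max_{T\subseteq\{1,\dots,d\}}\frac{\sqrt{\det\Sigma_T}}{\prod_{k\in T}L_{kk}} .
\]
For all $\bl<\bu$ we have $\hat\ell\le e^{\psi^*}\le\kappa\,\ell$, and hence
\[
\alpha\ge1/\kappa,\qquad \RV\le\kappa-1 .
\]
The constant is the best possible for every $\Sigma$. More precisely, even with $\bu=\boldsymbol\infty$,
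\[
\inf_{\bl}\alpha=1/\kappa,\qquad \sup_{\bl}\,(1+\RV)\ge2^{-d/4}\kappa .
\]
\end{theorem}

Hadamard's inequality and $L_{kk}^2\le\Sigma_{kk}$ give the simple estimate $\kappa^2\le\prod_k\Sigma_{kk}/\det\Sigma$. Section~\ref{examples} shows that $\kappa$ can be far smaller. The theorem also supplies the deterministic enclosure $e^{\psi^*}/\kappa\le\ell\le e^{\psi^*}$.

We next determine when the relative error vanishes. The answer depends only on the zero pattern of $G$ and on the variances $v_k=1+h_k''(t_k)$, which are known once the saddle point has been found.

\begin{theorem}[Criterion for Vanishing Relative Error]\label{criterion}
Fix $\Sigma$.
\begin{enumerate}
\item[(a)] Along any sequence of rectangles, each of the statements $\RV\to0$, $\alpha\to1$ and $\TV\to0$ is equivalent to
\[
\delta:=\sum_{j<k}G_{kj}^2\,v_j(1-v_k)\to0 .
\]
\item[(b)] In the tail regime with any fixed $\bb$, VRE holds if and only if
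\begin{equation}\label{zeros}
(L^{-1})_{kj}=0\quad\text{whenever } j<k,\ \ j\notin\sI,\ \ k\notin\sK .
\end{equation}
If \eqref{zeros} fails, then $\liminf_{\gamma\uparrow\infty}\RV>0$.
\item[(c)] Some ordering of the variables satisfies \eqref{zeros} if and only if the $Y_k$, $k\in\sJ$, are conditionally independent given $\bY_{\sI}$. In that case every ordering that lists $\sI$, then $\sJ$, then $\sK$ satisfies it.
\end{enumerate}
\end{theorem}

Thus $\sJ=\emptyset$ is not necessary: a single degenerate index is always harmless. On the other hand, take $\Sigma=\frac12(I+\bone\bone^\top)$ and $\bb=(2,1,1)^\top$. Then $\sI=\{1\}$, $\sJ=\{2,3\}$, and no ordering gives VRE. So the hypothesis $\bb>\bzero$, under which VRE is stated in \citet[Proposition 6]{cao}, is not enough by itself.

In two dimensions with correlation $\rho$ we have $\kappa=(1-\rho^2)^{-1/2}$ in either order. By Theorem~\ref{uniform}, a bound free of $\Sigma$ therefore requires an ordering that depends on the rectangle. The following rule achieves such a bound. Coordinates with $(l_k,u_k)=\mathbb R$ are placed last, and the rule is applied to the others.

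\begin{alg}[Determinantal Reordering]\label{reorder}\rm
Write $\varrho_k(\by)=\min\{y_k-l_k,\,u_k-y_k\}$.
\begin{enumerate}
\item Find the minimizer $\by^\circ$ of the convex function $\by^\top\Sigma^{-1}\by-\sum_k\ln\varrho_k(\by)$ on $\bl<\by<\bu$.
\item Put $\sigma_k=\sqrt{2/\pi}\,\varrho_k(\by^\circ)$ and $R_{jk}=\Sigma_{jk}/(\sigma_j\sigma_k)$.
\item Start from $\Theta=\frac12I$. For $k=1,\dots,d$, reset $\Theta_{kk}$ to $0$ or $1$, whichever makes $\det(I-\Theta+\Theta R)$ larger. Let $T=\{k:\Theta_{kk}=1\}$.
\item List $T$ first and its complement second, each in decreasing order of $R_{kk}$.
\end{enumerate}
\end{alg}

Ties are broken arbitrarily. The cost is one convex program and $2d$ determinants. Step 1 is a logarithmic barrier problem, and Step 3 is the usual method of conditional expectations.

\begin{theorem}[Efficiency for All Covariance Matrices]\label{order}
Let the variables be ordered by Algorithm~\ref{reorder}.
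\begin{enumerate}
\item[(a)] For every positive definite $\Sigma$ and all $\bl<\bu$, we have $\alpha\ge3^{-d}$ and $\RV\le3^d-1$.
\item[(b)] In the tail regime with fixed $\Sigma$ and $\bb$, the estimator has VRE whenever any ordering gives VRE.
\end{enumerate}
Exponential dependence on $d$ is unavoidable: there is a constant $c_0>1$ such that, for each even $d$, some problem has $1+\RV\ge c_0^d$ under every ordering.
\end{theorem}

\citet[Section 5.3]{botev} cautions that strong efficiency is lost as $d\uparrow\infty$. Our last theorem says how fast $d$ may grow with $\gamma$. Matrix norms are spectral norms.

\begin{theorem}[Sharp Rate in Growing Dimension]\label{rate}
For each $M\ge1$ there is a constant $C$, depending only on $M$, with the following property. In the tail regime, suppose that $\sJ=\emptyset$, that $\sI=\{1,\dots,d_1\}$ with $d_1\ge1$, and that
\[
\|\breve L\|,\ \|\breve L^{-1}\|\le M,\qquad L_{kk}\lambda_k\ge1\ \ (k\in\sI),\qquad \bar y_k-b_k\ge L_{kk}\ \ (k\in\sK).
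\]
If $d_1\le\gamma^4/C$ and $\ln d\le\gamma^2/C$, then
\[
\RV\le C\,d_1/\gamma^4 .
\]
Conversely, for each even $d$ there is such a problem with $M=2$ and $d_1=d$ for which $\RV\ge d/(2\gamma^4)$ whenever $\gamma$ exceeds an absolute constant.
\end{theorem}

The conditions on $\blam$ and $\bar\by-\bb$ only set the scale of $\gamma$, since they can be met by multiplying $\bb$ by a constant. In particular, $\RV=O(\gamma^{-4})$ in all the cases where \citet{botev} proves $\RV=o(1)$.

\section{Examples and Applications}\label{examples}

\subsection{Structured Covariance Matrices}

Two of the test cases in \citet{botev} are $\Sigma=\frac12(I+\bone\bone^\top)$ and its inverse. Their principal minors of order $n$ equal $2^{-n}(n+1)$ and $2^n(d+1-n)/(d+1)$, respectively. In both cases $L_{kk}$ decreases in $k$, so among sets $T$ of size $n$ the last $n$ indices are the worst. For both matrices this gives
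\[
\kappa^2=\max_{0\le n\le d}\frac{(n+1)(d+1-n)}{d+1}\le\frac{(d+2)^2}{4(d+1)} .
\]
For $d=10^4$, the sampler therefore needs fewer than $51$ proposals on average, whatever the rectangle. Good performance on the first matrix was observed in that paper for one orthant and was associated with positive correlation. The guarantee is the same for the second matrix, whose correlations are all negative.

Polynomial bounds hold for factor models in general.

\begin{corollary}[Factor Covariance]\label{factor}
Let $\Sigma=\Gamma+FF^\top$, where $\Gamma$ is diagonal and positive definite and $F\in\mathbb R^{d\times p}$. For every rectangle and every ordering,
\[
1+\RV\le1/\alpha\le\det(I_p+F^\top\Gamma^{-1}F)^{1/2}.
\]
\end{corollary}

Indeed, $L_{kk}^2=\Var(Y_k\mid Y_1,\dots,Y_{k-1})\ge\Gamma_{kk}$. If $\mathbf f_k^\top$ is the $k$th row of $F$, then $\det\Sigma_T/\det\Gamma_T=\det(I_p+\sum_{k\in T}\mathbf f_k\mathbf f_k^\top/\Gamma_{kk})$, which increases with $T$. Now apply Theorem~\ref{uniform}. The algorithm does not need to know $\Gamma$ or $F$.

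\subsection{Exact Simulation of the Probit Posterior}

Consider probit regression with $d$ binary responses, a $d\times p$ design matrix $X$, and a $\Nor(\bzero,V)$ prior. Let $\tilde X$ be $X$ with the rows of the zero responses negated. The signed latent variables of \citet{albert} have posterior law $\Nor(\bzero,I+\tilde XV\tilde X^\top)$ truncated to the positive orthant, and given these variables the coefficients are normal. By Corollary~\ref{factor}, an exact posterior draw takes on average at most
\[
\det(I_p+VX^\top X)^{1/2}
\]
proposals. If $\|V\|\le\nu$ and the rows of $X$ have norm at most $\tau$, this is at most $(1+\nu\tau^2d/p)^{p/2}$. The bound holds for every response vector, so it covers misspecified models and separated data.

\section*{Concluding Remarks}

Bounded relative error is a global property of minimax tilting, with worst-case acceptance probability exactly $1/\kappa$. A suitable ordering removes the dependence on $\Sigma$ and gives vanishing relative error in the tail regime whenever any ordering can. All statements assume that the convex programs are solved exactly. We have not found the best base of the exponential in Theorem~\ref{order}, and we do not know whether the usual reordering heuristic obeys a similar bound.

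\appendix
\section{Appendix}

Dividing $Y_k,l_k,u_k$ by a positive constant changes neither the estimator nor the output of Algorithm~\ref{reorder}. Once the ordering is fixed, we therefore assume that $L_{kk}=1$, so that $L=\breve L$.

\subsection{Proof of Lemma~\ref{center}}

For real $y\in[l_k,u_k]$, define
\begin{equation}\label{chi}
\chi_k(y)=\inf_a\big\{\tfrac12a^2+h_k(y-a)\big\}=\inf_a\,\ln\Em\big[e^{-aZ};\ l_k\le y+Z\le u_k\big].
\end{equation}
The substitution $\ba=\bx-\bmu$ gives
\begin{equation}\label{profile}
\inf_{\bmu}\psi(\bx;\bmu)=-\tfrac12\|\bx\|^2+\sum_k\chi_k\big((L\bx)_k\big).
\end{equation}
As an infimum of continuous concave functions, $\chi_k$ is concave and upper semicontinuous. The second form in \eqref{chi} shows that $\chi_k\le0$ and that $\chi_k=-\infty$ at a finite endpoint.

The mean of $\Nor(t,1)$ truncated to $[l_k,u_k]$ is $m_k(t)=t+h_k'(t)$, and its variance is $m_k'(t)>0$. The map $m_k$ is a diffeomorphism from $\mathbb R$ onto $(l_k,u_k)$. The function minimized in \eqref{chi} has derivative $y-m_k(y-a)$, so it is strictly convex. For interior $y$ its minimum is attained at $a=y-m_k^{-1}(y)$, and $\chi_k$ is finite and smooth there.

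It follows that \eqref{profile} has a unique maximizer $\bx^*$ on $\sC$, which is interior, and that $\psi(\bx^*;\cdot)$ has a unique minimizer $\bmu^*$. By the chain rule, $\nabla\psi(\bx^*;\bmu^*)=\bzero$. Since $\psi$ is concave in $\bx$ and convex in $\bmu$, this is a saddle point. Any saddle point maximizes \eqref{profile}, so there is no other.

With $a_k=h_k'(t_k)$, the equation $\nabla\psi=\bzero$ reads $\bmu^*=B^\top\ba$ and $\bx^*=\bmu^*+\ba$. Hence $\by^*=L\bx^*$ satisfies
\begin{equation}\label{stat}
\by^*=\bt+\ba,\qquad \Sigma^{-1}\by^*=\ba .
\end{equation}
The first equation says that $y_k^*=m_k(t_k)$. So $q_k$ has mean zero and belongs to $\sQ$. Completing the square in the definition of $K_k$ gives
\begin{equation}\label{Hk}
H_k(s)=h_k(t_k)+a_ks-h_k(t_k+s).
\end{equation}
For $\bw=L(\bx-\bx^*)$ we have $B(\bx-\bx^*)=G\bw$. Thus $\bmu^*+B\bx=\bt+G\bw$, which gives \eqref{seq}. Also $(\bx-\bx^*)^\top\bmu^*=\ba^\top G\bw$, so \eqref{Hk} gives $\psi(\bx;\bmu^*)=\psi^*-U(\bw)$.

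Finally, by \eqref{seq}, the density of $\bW$ with respect to $q_1\otimes\dots\otimes q_d$ is
\begin{equation}\label{dens}
\exp\Big(\bw^\top G\bw-\sum_kK_k\big((G\bw)_k\big)\Big).
\end{equation}
Its product with $e^{-U(\bw)}$ is $\exp(\bw^\top G\bw-\frac12\|G\bw\|^2)$. Since $L^{-1}=I-G$, this is the integrand in \eqref{alpha}. \eop

\subsection{Auxiliary Results}

\paragraph{The class $\sQ$.}
By the contraction theorem of \citet{caffarelli}, every $q\in\sQ$ is the law of $f(Z)$ for a nondecreasing $1$-Lipschitz function $f$. If $Z'$ is an independent copy of $Z$, the variance of $q$ is $\frac12\Em(f(Z)-f(Z'))^2\le1$, with equality only for $q=\Nor(0,1)$. A recentered exponential tilt of $q$ is again in $\sQ$. Hence
\begin{equation}\label{subg}
0\le K''\le1,\qquad 0\le K(s)\le s^2/2 .
\end{equation}

The class $\sQ$ is compact under weak convergence. Consider a sequence in $\sQ$. If the variances tend to zero along a subsequence, that subsequence converges to $\delta_0$. Otherwise the densities are eventually uniformly bounded, because a log-concave density on $\mathbb R$ is at most the reciprocal of its standard deviation \citep[Lemma 5.5]{lovasz}. They are unimodal, so Helly's theorem gives a pointwise convergent subsequence. The limit is $e^{-w^2/2}$ times a log-concave function. By bounded convergence and the variance bound, it is a probability density with mean zero.

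Along a convergent sequence, \eqref{subg} gives uniform integrability. So the variances converge, and the convex functions $K$ converge locally uniformly.

\paragraph{Continuity.}
Fix $G$. Formula \eqref{seq} defines a law for $\bW$ for every $\bq\in\sQ^d$, and the second equality in \eqref{alpha} still holds. We may therefore define, on all of $\sQ^d$,
\[
\alpha=\Em e^{-U},\qquad \RV=\Var(e^{-U})/\alpha^2,\qquad \TV=\tfrac12\Em|e^{-U}/\alpha-1| .
\]

\begin{lemma}\label{cont}
The functions $\alpha$, $\RV$, $\TV$ and $\delta$ are continuous on $\sQ^d$.
\end{lemma}

\noindent\emph{Proof.}
Along a convergent sequence, $U$ and the density \eqref{dens} converge locally uniformly. So the laws of $\bW$ converge vaguely, and also weakly because the limit is a probability measure. Thus $e^{-U(\bW)}\in(0,1]$ converges in law, which settles the first three functions. The variances converge, which settles $\delta$. \eop

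\paragraph{Half-lines.}
Let $a(z)=\phi(z)/\Phi(z)$, and let $\xi_z$ be $\Nor(z,1)$ conditioned to be positive. Its mean is $r(z)=z+a(z)$ and its variance is $v(z)=1-a(z)r(z)\in(0,1)$. In particular $a(z)r(z)<1$. As $z$ increases, $a$ decreases from $\infty$ to $0$ and $r$ increases from $0$ to $\infty$. For $z<0$ the density of $\xi_z$ is proportional to $e^{-|z|x-x^2/2}$, so $\xi_z$ is stochastically smaller than an exponential variable of rate $|z|$. Thus
\begin{equation}\label{oned}
\Em\,\xi_z^n\le n!/|z|^n\quad(z<0),\qquad a(z)\le2\phi(z)\le e^{-z^2/2}\quad(z\ge0).
\end{equation}
In the tail regime, put $z_k=t_k-\gamma b_k$. Then $v_k=v(z_k)$, and \eqref{stat} becomes
\begin{equation}\label{stat2}
y_k^*-\gamma b_k=r(z_k),\qquad (\Sigma^{-1}\by^*)_k=a(z_k).
\end{equation}

\begin{lemma}\label{ray}
Fix $\Sigma$ and $\bb$, and let $\gamma\uparrow\infty$.
\begin{enumerate}
\item[(i)] Suppose that $\br=\by-\gamma\bb$ and $\ba=\Sigma^{-1}\by$ are positive and $a_kr_k\le1$ for all $k$. Then $\ba=\gamma\blam+O(1)$ and $\br=\gamma(\bar\by-\bb)+O(1)$.
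\item[(ii)] We have $v_k\to0$ on $\sI$ and $v_k\to1$ on $\sK$. On $\sJ$, $v_k$ stays in a compact subset of $(0,1)$.
\end{enumerate}
\end{lemma}

\noindent\emph{Proof.}
The vectors $\blam$ and $\bar\by-\bb$ are nonnegative and orthogonal. Hence
\[
(\by-\gamma\bar\by)^\top\Sigma^{-1}(\by-\gamma\bar\by)=(\ba-\gamma\blam)^\top\big(\br-\gamma(\bar\by-\bb)\big)\le\ba^\top\br\le d,
\]
which proves (i). By \eqref{stat2}, part (i) applies to $\by^*$. On $\sI$ we get $a(z_k)\to\infty$, so $z_k\to-\infty$. On $\sK$ we get $r(z_k)\to\infty$, so $z_k\to\infty$. On $\sJ$, $z_k=r(z_k)-a(z_k)$ is bounded. Now use \eqref{oned}. \eop

\subsection{Proof of Proposition~\ref{ibl}}

Let $F(\bw)=\frac12\|\bw\|^2-\frac12\bw^\top R^{-1}\bw$ and $\Lambda(\bq)=\Eo e^{F(\bW)}$. The integrand is positive and continuous, so $\Lambda$ is lower semicontinuous on the compact set $\sQ^d$. It attains a minimum $\Lambda_0>0$, and $\Lambda_0\le\Lambda(\delta_0,\dots,\delta_0)=1$.

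Let $\bq$ be a minimizer, let $\bW,\bW'$ be independent with law $\bigotimes_kq_k$, and put $\bW^\pm=(\bW\pm\bW')/\sqrt2$. If $q_k$ has density $e^{-w^2/2}f(w)$, then $(W_k^+,W_k^-)$ has density
\[
e^{-(x^2+y^2)/2}f\Big(\frac{x+y}{\sqrt2}\Big)f\Big(\frac{x-y}{\sqrt2}\Big).
\]
Marginals of log-concave functions are log-concave \citep{prekopa}, so the law $q_k^+$ of $W_k^+$ is in $\sQ$. The conditional law of $W_k^-$ given $W_k^+$ is symmetric, and it is in $\sQ$ too. Both claims are trivial if $q_k=\delta_0$. Given $\bW^+$, the coordinates of $\bW^-$ are independent. Since $F(\bW)+F(\bW')=F(\bW^+)+F(\bW^-)$,
\[
\Lambda_0^2=\Em\Big[e^{F(\bW^+)}\,\Em\big[e^{F(\bW^-)}\mid\bW^+\big]\Big]\ge\Lambda_0\,\Lambda(\bq^+).
\]
So $\bq^+$ is a minimizer. We iterate this step. By the central limit theorem and lower semicontinuity, $(\Nor(0,v_k))_k$ is a minimizer.

For $\Theta=\diag(v_1,\dots,v_d)$, the Gaussian integral gives $\Lambda_0^{-2}=\det(I-\Theta+\Theta R^{-1})$. For any square matrix $P$ and diagonal $\Theta$, multilinearity in the rows gives
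\begin{equation}\label{minors}
\det(I-\Theta+\Theta P)=\sum_S\det P_S\prod_{k\in S}\Theta_{kk}\prod_{k\notin S}(1-\Theta_{kk}).
\end{equation}
Here the weights are nonnegative and sum to one, so $\Lambda_0^{-2}\le\max_S\det(R^{-1})_S$. Jacobi's identity $\det(R^{-1})_S=\det R_{S^c}/\det R$ completes the proof. \eop

\subsection{Proof of Theorem~\ref{uniform}}

In our normalization $\det\Sigma=1$ and $\kappa^2=\max_T\det\Sigma_T$. Formula \eqref{alpha} and Proposition~\ref{ibl} with $R=\Sigma$ give $\alpha\ge1/\kappa$, and the other upper bounds follow.

For sharpness, let $T$ attain the maximum, and let $\bone_T$ be its indicator vector. Take $\bb=\Sigma\bone_T-\bone_{T^c}$. Then $\blam=\bone_T$, $\sI=T$ and $\sK=T^c$. As $\gamma\uparrow\infty$, Lemma~\ref{ray} gives $q_k\to\delta_0$ for $k\in T$. It also gives $q_k\to\Nor(0,1)$ for $k\notin T$, because this is the only law of unit variance in the compact set $\sQ$. By Lemma~\ref{cont} it suffices to evaluate $\alpha$ and $\RV$ at this limit. There, \eqref{alpha} and Jacobi's identity give
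\[
\alpha=\big(\det(\Sigma^{-1})_{T^c}\big)^{-1/2}=(\det\Sigma_T)^{-1/2}=1/\kappa .
\]
At the limit, \eqref{seq} says that $W_k=0$ on $T$ and $W_k=s_k+Z_k$ off $T$, with independent standard normal $Z_k$. Also $U=\frac12\sum_{k\in T}s_k^2$. So $2U$ is a nonnegative quadratic form in the $Z_k$, of rank at most $\min(|T|,d-|T|)\le d/2$. If $\theta_i$ are its nonzero eigenvalues, then $\kappa=1/\alpha=\prod_i\sqrt{1+\theta_i}$, and
\[
1+\RV=\prod_i\frac{1+\theta_i}{\sqrt{1+2\theta_i}}\ge\prod_i\sqrt{\frac{1+\theta_i}2}\ge2^{-d/4}\kappa .
\]
\eop

\subsection{Proof of Theorem~\ref{criterion}}

\paragraph{Part (a).}
By compactness and Lemma~\ref{cont}, it suffices to show that $1-\alpha$, $\RV$, $\TV$ and $\delta$ have the same zeros in $\sQ^d$. By \eqref{dens}, the support of $\bW$ is a product of intervals. The $j$th interval is $\{0\}$ if $v_j=0$, and is a neighborhood of $0$ otherwise. The function $U$ is continuous and nonnegative, with $U(\bzero)=0$. Hence each of $1-\alpha$, $\RV$ and $\TV$ is zero exactly when $U$ vanishes on the support.

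Suppose that $\delta=0$. For each $k$, either $v_k=1$ and then $H_k\equiv0$, or $(G\bw)_k=0$ on the support. So $U$ vanishes there.

Suppose instead that $G_{kj}^2v_j(1-v_k)>0$ for some $j<k$. For small $\tau\ne0$, the support contains the point $\bw$ with $w_j=\tau$ and all other entries zero. We have $H_k(0)=H_k'(0)=0$ and $H_k''(0)=1-v_k>0$. So $U(\bw)\ge H_k(\tau G_{kj})>0$.

\paragraph{Part (b).}
Below the diagonal, $G_{kj}=-(L^{-1})_{kj}$. By Lemma~\ref{ray}, $v_j(1-v_k)$ tends to zero if $j\in\sI$ or $k\in\sK$, and stays away from zero otherwise. Apply (a) to arbitrary sequences $\gamma_n\uparrow\infty$.

\paragraph{Part (c).}
The vector $\mathbf Z=L^{-1}\bY$ is standard normal. Under \eqref{zeros}, for each $k\in\sI\cup\sJ$, the difference $Y_k-Z_k$ is a linear function of the earlier $Y_j$ with $j\in\sI$. So $\bY_\sI$ and $\mathbf Z_\sI$ determine each other, and given them the $Y_k$, $k\in\sJ$, are independent.

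Conversely, assume this independence and list $\sI$, $\sJ$, $\sK$ in that order. For $k\in\sI\cup\sJ$, the regression $\Em[Y_k\mid Y_1,\dots,Y_{k-1}]=(G\bY)_k$ then involves only $\bY_\sI$. This is \eqref{zeros}. \eop

\subsection{Proof of Theorem~\ref{order}}

Unconstrained coordinates placed last have $\chi_k=0$. By \eqref{profile} they change neither $\psi^*$ nor $\ell$, so we assume that there are none. The objective in Step 1 is strictly convex and tends to infinity at the boundary and at infinity. So $\by^\circ$ is well defined.

By \eqref{minors}, the determinant in Step 3 is affine in each $\Theta_{kk}$, so it never decreases. It starts at $2^{-d}\sum_S\det R_S$ and ends at $\det R_T$. Thus
\begin{equation}\label{greedy}
\det R_T\ge2^{-d}\max_S\det R_S .
\end{equation}

\paragraph{Part (a).}
Put $E_0=\by^{\circ\top}\Sigma^{-1}\by^\circ$. We first bound $\psi^*$ from above. Let $p_k=\varrho_k(\by^*)/\varrho_k(\by^\circ)$. By concavity, for $0\le\tau\le1$,
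\[
\varrho_k\big(\by^\circ+\tau(\by^*-\by^\circ)\big)\ge\varrho_k(\by^\circ)\big(1+\tau(p_k-1)\big).
\]
Letting $\tau\downarrow0$ and using the minimality of $\by^\circ$, we get $2\by^{\circ\top}\Sigma^{-1}(\by^*-\by^\circ)\ge\sum_k(p_k-1)$. By convexity of the quadratic form,
\[
\|\bx^*\|^2=\by^{*\top}\Sigma^{-1}\by^*\ge E_0+\sum_k(p_k-1).
\]
Let $\varrho=\varrho_k(\by^*)$, and suppose by symmetry that the nearer endpoint is $l_k$. Taking $a=1/\varrho$ in \eqref{chi} gives
\[
e^{\chi_k(y_k^*)}\le\frac1{\sqrt{2\pi}}\int_{-\varrho}^\infty e^{-z/\varrho}\,\mathrm dz=\frac{e\varrho}{\sqrt{2\pi}}=\frac e2\,p_k\sigma_k\le e^{p_k/2}\sigma_k .
\]
In \eqref{profile} we use this bound for $k\in T$, and $\chi_k\le0$ for $k\notin T$. Since $T$ is listed first, $\det\Sigma_T=\prod_{k\in T}L_{kk}^2=1$. Therefore
\begin{equation}\label{up}
e^{\psi^*}\le e^{(d-E_0)/2}\prod_{k\in T}\sigma_k=e^{(d-E_0)/2}(\det R_T)^{-1/2}.
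\end{equation}

Next we bound $\ell$ from below. The rectangle contains $\by^\circ+\mathscr B$, where $\mathscr B=\{\by:|y_k|\le\varrho_k(\by^\circ)\text{ for all }k\}$. Since $\mathscr B$ is symmetric,
\[
\ell\ge e^{-E_0/2}\,\Em\big[\cosh(\by^{\circ\top}\Sigma^{-1}\bY);\ \bY\in\mathscr B\big]\ge e^{-E_0/2}\,\Pm(\bY\in\mathscr B).
\]
The vector $(Y_k/\sigma_k)_k$ has covariance $R$, and $\bY\in\mathscr B$ means that each of its entries has modulus at most $\sqrt{\pi/2}$. Let $p_0=\Pm(|Z|\le\sqrt{\pi/2})>0.78$. Apply Proposition~\ref{ibl} with each $q_k$ equal to the law of $Z$ given $|Z|\le\sqrt{\pi/2}$. Its left side equals $p_0^{-d}\sqrt{\det R}\;\Pm(\bY\in\mathscr B)$. Hence
\begin{equation}\label{low}
\ell\ge e^{-E_0/2}\,p_0^d\,\big(\max_S\det R_S\big)^{-1/2}.
\end{equation}
Together, \eqref{greedy}, \eqref{up} and \eqref{low} give $\alpha\ge(p_0/\sqrt{2e})^d$. This is at least $3^{-d}$, because $\sqrt{2e}<2.34$.

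\paragraph{Part (b).}
In the tail regime, $\br=\by^\circ-\gamma\bb$ and $\ba=\Sigma^{-1}\by^\circ$ satisfy $a_kr_k=\frac12$. By Lemma~\ref{ray}(i), $\sigma_k$ has exact order $\gamma^{-1}$ on $\sI$, order $1$ on $\sJ$, and order $\gamma$ on $\sK$. So $\det R_S$ has exact order $\gamma^{2|S\cap\sI|-2|S\cap\sK|}$. For large $\gamma$, \eqref{greedy} forces $\sI\subseteq T\subseteq\sI\cup\sJ$, and Step 4 then lists $\sI$, $\sJ$, $\sK$ in that order. There are finitely many orderings, so the claim follows from Theorem~\ref{criterion}(b) and (c).

\paragraph{The lower bound.}
Consider the positive quadrant for two standard normal variables with correlation $\frac12$. Here $G_{21}\ne0$ and $v_1,v_2\in(0,1)$, so $\delta>0$. By Theorem~\ref{criterion}(a), applied to a constant sequence, $1+\RV=c_0^2$ for some $c_0>1$. By symmetry the value is the same in both orders. Now take $d/2$ independent copies of this problem. Under any ordering the Cholesky factor does not mix the copies, so $\psi$ is a sum over them and $\hat\ell$ is a product of independent bivariate estimators. Hence $1+\RV=c_0^d$. \eop

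\subsection{Proof of Theorem~\ref{rate}}

Put $\varepsilon=1/(200M^2)$, $c=\varepsilon^2/8$ and $\omega=e^{-\gamma^2/32}$. The constants $C_i$ depend only on $M$. By choosing $C$ large, we may assume that $d\le e^{c\gamma^2}$, and that $d_1/\gamma^4$ is as small and $\gamma$ as large as needed in terms of $M$. Note that $\|G\|,\|B\|\le2M$ and $d\omega\le1$. Write $\bV=(W_1,\dots,W_{d_1})^\top$, and split $U=U_1+U_2$ into the sums over $\sI$ and $\sK$.

\paragraph{Step 1: location of the saddle point.}
Define $z_k^0$ by $a(z_k^0)=\gamma\lambda_k$ on $\sI$, and by $r(z_k^0)=\gamma(\bar y_k-b_k)$ on $\sK$. Let $\bfeta$ have entries $r(z_k^0)$ on $\sI$ and zero on $\sK$. Let $\bfeta'$ have entries $a(z_k^0)$ on $\sK$ and zero on $\sI$. Since $a(z)r(z)<1$, we have $\|\bfeta\|\le\sqrt{d_1}/\gamma$. On $\sK$ we have $z_k^0\ge\gamma-1/\gamma\ge\gamma/4$, so $\|\bfeta'\|\le\sqrt d\,\omega\le1$.

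Let $\bD=\by^*-\gamma\bar\by$. By \eqref{stat2},
\[
r(z_k)-r(z_k^0)=(\bD-\bfeta)_k,\qquad a(z_k)-a(z_k^0)=(\Sigma^{-1}\bD-\bfeta')_k .
\]
Because $r$ increases and $a$ decreases, $(\Sigma^{-1}\bD-\bfeta')^\top(\bD-\bfeta)\le0$. Since $\bfeta^\top\bfeta'=0$, this yields
\[
\|L^{-1}\bD\|\le\|L^{-1}\bfeta\|+\|L^\top\bfeta'\|\le M\big(\sqrt{d_1}/\gamma+1\big).
\]
So $\|\bD\|$ and $\|\Sigma^{-1}\bD\|$ are at most $\gamma/4$. It follows that $a(z_k)\ge3\gamma/4$ on $\sI$ and $r(z_k)\ge3\gamma/4$ on $\sK$. Using $z=r(z)-a(z)$ and $a(z)r(z)<1$, we conclude that
\begin{equation}\label{loc}
z_k\le-\gamma/2\quad(k\in\sI),\qquad z_k\ge\gamma/2\quad(k\in\sK).
\end{equation}

\paragraph{Step 2: size of the active block.}
Let $k\in\sI$, $|s|\le\gamma/4$ and $z=z_k+s\le-\gamma/4$. Under the tilt of $q_k$ by $s$, $W_k$ has the law of $\xi_z-r(z_k)$, whose square is at most $\xi_z^2+4/\gamma^2$. Direct integration gives
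\[
\Em e^{\xi_z^2/2}=a(z)/|z|=1+r(z)/|z|\le1+16/\gamma^2 .
\]
Also $K_k''(s)=v(z)\le32/\gamma^2$ by \eqref{oned}. Hence, for $|s|\le\gamma/4$,
\begin{equation}\label{act}
K_k(s)\le16s^2/\gamma^2,\qquad \int e^{w^2/2}e^{sw-K_k(s)}q_k(\mathrm dw)\le e^{18/\gamma^2}.
\end{equation}
As long as $\sum_{j<k}W_j^2\le\varepsilon^2\gamma^2$, we have $|s_k|\le2M\varepsilon\gamma\le\gamma/4$. So the process $\exp\sum_{j\le k}(W_j^2/2-18/\gamma^2)$, $k\le d_1$, stopped when the sum of squares first exceeds $\varepsilon^2\gamma^2$, is a supermartingale under the proposal. For $\sE=\{\|\bV\|\le\varepsilon\gamma\}$, this gives
\begin{equation}\label{bad}
\Pm(\sE^c)\le\exp\big(18d_1/\gamma^2-\varepsilon^2\gamma^2/2\big)\le e^{-2c\gamma^2}.
\end{equation}

\paragraph{Step 3: the inactive block.}
Let $k\in\sK$ and $|s|\le\gamma/4$. By \eqref{Hk}, \eqref{oned} and \eqref{loc},
\[
|H_k'(s)|=|a(z_k)-a(z_k+s)|\le\omega,\qquad H_k(s)\le\gamma\omega/4 .
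\]
Put $\zeta_k=W_k-K_k'(s_k)$. By \eqref{seq} and \eqref{subg}, $\Em[e^{\theta\zeta_k}\mid W_1,\dots,W_{k-1}]\le e^{\theta^2/2}$ for all $\theta$. Let $\sE'$ be the event that $|\sum_{j\in\sK}B_{kj}\zeta_j|\le\gamma/8$ for all $k$. The rows of $B$ have norm at most $2M$, so Chernoff's bound gives
\[
\Pm(\sE'^{\,c})\le2d\exp\big(-\gamma^2/(512M^2)\big).
\]
Now $\bs=BL^{-1}\bW$. The first $d_1$ entries of $L^{-1}\bW$ form a vector of norm at most $M\|\bV\|$. For $j\in\sK$, the $j$th entry is $W_j-s_j=\zeta_j-H_j'(s_j)$. Since $B$ is strictly lower triangular, induction over $k\in\sK$ shows that, on $\sE\cap\sE'$,
\[
|s_k|\le2M^2\varepsilon\gamma+\gamma/8+2M\sqrt d\,\omega\le\gamma/4 .
\]
So $U_2\le d\gamma\omega/4$ on that event. With \eqref{bad} and $d\le e^{c\gamma^2}$, we obtain
\begin{equation}\label{U2}
\Em\min(1,U_2)\le2e^{-2c\gamma^2}.
\end{equation}

\paragraph{Step 4: the first moment.}
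Let $G_1$ be the leading $d_1\times d_1$ block of $G$, and let $\beta=\frac12\Eo\|G_1\bV\|^2$. On $\sI$ we have $v_k\le8/\gamma^2$, so
\[
\beta\le16M^2d_1/\gamma^2\le c\gamma^2/2 .
\]
The $q_k$ have mean zero and $G_1$ has zero diagonal, so $\Eo\bV^\top G_1\bV=0$. By \eqref{dens} for the first $d_1$ coordinates and Jensen's inequality,
\[
\Em e^{-U_1}=\Eo\exp\big(\bV^\top G_1\bV-\tfrac12\|G_1\bV\|^2\big)\ge e^{-\beta}.
\]
Since $e^{-U}\ge e^{-U_1}-\min(1,U_2)$, the bound \eqref{U2} yields
\begin{equation}\label{first}
\Em e^{-U}\ge e^{-\beta}\big(1-2e^{-c\gamma^2}\big).
\end{equation}

\paragraph{Step 5: the second moment.}
Let $\Omega=\frac12(G_1+G_1^\top)-(1-16/\gamma^2)G_1^\top G_1$, so that $\|\Omega\|\le6M^2$. Since $U\ge U_1\ge0$, \eqref{dens} and \eqref{act} give
\[
\Em e^{-2U}\le\Pm(\sE^c)+\Eo\big[e^{\bV^\top\Omega\bV};\ \sE\big].
\]
We treat the diagonal and off-diagonal parts of $\Omega$ separately.

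For the diagonal, $\Omega_{kk}\le0$ and $\sum_k\Omega_{kk}v_k=-2\beta(1-16/\gamma^2)$. Also $\Eo W_k^4\le C_1/\gamma^4$ by \eqref{oned}. The inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ therefore gives
\[
\Eo\exp\Big(2\sum_k\Omega_{kk}W_k^2\Big)\le\exp\big(-4\beta+C_2d_1/\gamma^4\big).
\]

For the off-diagonal part we decouple, as in the proof of the Hanson--Wright inequality by \citet{rudelson}. The sum $2\sum_{j\ne k}\Omega_{jk}W_jW_k$ is the average, over all $S\subseteq\sI$, of $\bV_S^\top\boldsymbol\theta$, where $\boldsymbol\theta=8\,\Omega_{S,\sI\setminus S}\bV_{\sI\setminus S}$. Apply Jensen's inequality to this average, and in each term enlarge $\sE$ to $\{\|\bV_{\sI\setminus S}\|\le\varepsilon\gamma\}$. On the larger event,
\[
\|\boldsymbol\theta\|\le48M^2\|\bV_{\sI\setminus S}\|\le\gamma/4 .
\]
By \eqref{act}, integrating out $\bV_S$ then gives at most $\exp(16\|\boldsymbol\theta\|^2/\gamma^2)$. Consequently
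\[
\Eo\Big[\exp\Big(2\sum_{j\ne k}\Omega_{jk}W_jW_k\Big);\ \sE\Big]\le\Eo e^{C_3\|\bV\|^2/\gamma^2}\le\big(\Eo e^{\|\bV\|^2/2}\big)^{2C_3/\gamma^2}\le e^{36C_3d_1/\gamma^4}.
\]
The last two steps use Jensen's inequality and \eqref{act} with $s=0$.

The Cauchy--Schwarz inequality and \eqref{bad} now give
\[
\Em e^{-2U}\le e^{-2\beta}\big(e^{C_4d_1/\gamma^4}+e^{-c\gamma^2}\big).
\]
Dividing by the square of \eqref{first}, and using $d_1\ge1$, we obtain
\[
1+\RV\le\frac{e^{C_4d_1/\gamma^4}+e^{-c\gamma^2}}{(1-2e^{-c\gamma^2})^2}\le1+C_5\,d_1/\gamma^4 .
\]

\paragraph{Step 6: sharpness.}
Take $d=2$, $L=\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)$ and $\bb=\Sigma\bone$. Then $\blam=\bone$, the hypotheses on $L$ and $\blam$ hold with $M=2$, and $U=H_2(W_1)$. By Lemma~\ref{ray}(i), $z_k=-\gamma+O(1)$. So $\gamma W_1$ converges in law to $\mathcal E-1$, where $\mathcal E$ is standard exponential. By the bound on $K_2$ in \eqref{act}, $\gamma^2(1-e^{-U})$ converges in law to $(\mathcal E-1)^2/2$, which has variance $2$. The variance is lower semicontinuous under convergence in law, and $\alpha\le1$. Hence $\RV\ge\gamma^{-4}$ for large $\gamma$. For $d/2$ independent copies of this problem,
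\[
1+\RV\ge(1+\gamma^{-4})^{d/2}\ge1+d/(2\gamma^4).
\]
\eop

\end{document}
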